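# The Vapnik-Chervonenkis dimension of convex n-hedron classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex $n$-hedron classifier splits $\mathbb R^d$ into two classes, one of which is an intersection of $n$ half-spaces. For $d\ge4$ the Vapnik-Chervonenkis dimension of this family has been known up to a constant factor. We determine it asymptotically in every fixed dimension $d\ge5$: as $n\to\infty$, it is $(\lfloor d/2\rfloor-1+o(1))\,n\log_2 n$. The answer is the same whether the label of the convex region is prescribed or unrestricted. For $d=4$ only the upper bound is proved.

## 1 Introduction

We use the notation of Takács [1]. The families $\mathrm{MIN}(d,n)$ and $\mathrm{MAX}(d,n)$ consist of the classifiers

$$\mathrm{sgn}\big(\min_{1\le i\le n}\mathbf w_i^T\mathbf x+b_i\big)\qquad\text{and}\qquad \mathrm{sgn}\big(\max_{1\le i\le n}\mathbf w_i^T\mathbf x+b_i\big)$$

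on $\mathbb R^d$, with $\mathrm{sgn}(0)=1$. Their union is $\mathrm{MINMAX}(d,n)$. A family *shatters* a finite set if it produces every labeling of the set. Its *Vapnik-Chervonenkis (VC) dimension* $h$ is the largest size of a shattered set, and it governs the number of examples needed for learning [2]. By symmetry, MIN and MAX have the same VC dimension.

In the plane $h(\mathrm{MIN}(2,n))=2n+1$ [2], and $h(\mathrm{MINMAX}(2,n))=2n+2$ for $n\ge2$ [1]. In three dimensions $h(\mathrm{MIN}(3,n))\le4n$ [3]. For $d\ge4$, Blumer et al. [2] gave the bound $O(dn\log n)$, and Csikós, Mustafa and Kupavskii [4] proved that this order is correct. Their construction shatters about $(d/8)\,n\log_2n$ points when $n$ is a power of two, whereas direct counting gives about $dn\log_2n$ as an upper bound. Assouad's lemma [5] leaves a further factor of 2 when the label is unrestricted. We close both gaps for $d\geq 5$.

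**Theorem 1.** *For every fixed $d\ge5$, as $n\to\infty$, both $h(\mathrm{MIN}(d,n))$ and $h(\mathrm{MINMAX}(d,n))$ are equal to*

$$\big(\lfloor d/2\rfloor-1+o(1)\big)\,n\log_2n .$$

The upper bound is a short consequence of a theorem of Clarkson and Shor [6]. The work lies in the lower bound, where every labeling must be stored in $n$ half-spaces with almost no waste of information.

Several ingredients have precedents. Reading a half-space through prefixes of digit strings goes back to Pach and Tardos [7] and underlies [4]. Lemmas 2 and 3 form a transference argument in the spirit of Conlon and Gowers [8]; random sparsification and containers were applied to planar $\varepsilon$-nets by Balogh and Solymosi [9]. The load $\ln2$ and the staggered covering schedule have counterparts in group testing [10]. Lemma 4 resembles the deformed products of Amenta and Ziegler [11].

## 2 Concepts for the proof

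Put $r=\lfloor d/2\rfloor$ and $\Lambda=\log_2n$. Throughout, $d$ is fixed and $n$ is large. Let $J$ be the least power of two with $J^4\ge\log_2\Lambda$, and set

$$k=J^2,\quad \varepsilon=k^{-1/10},\quad p=1/k,\quad R=k^4,\quad T=R^J,\quad q=\lceil e^{(1+5\varepsilon)k}\rceil,\quad K=q(q-1)k^2 .$$

Let $\delta=1/\lceil\Lambda^4\rceil$ and $\sigma=\Lambda^{-10}$, and let $b$ be the least power of two with $b\ge\sigma^{-2K}$. Note that $q,T,K$ and $\log b$ are all $\Lambda^{o(1)}$, and that $\ln(qT)=(1+o(1))k$.

A *port* is a pair consisting of an *index* in $[q]$ and a *tag* in $\mathbb Z_R^J$. We identify $\mathbb Z_R$ with $\{0,\dots,R-1\}$. A *layer* is a pair of indices $(i,o)$. Each $a\in[K]$, called a *class*, is given a layer $e(a)$ with $i\ne o$ and a *group* $j(a)\in[J]$. Every such layer has $J^3$ classes in each group. Put $b_a=bR^{j(a)-1}$.

**Definition 1.** A *word* is a tuple $(\xi,x,y^1,\dots,y^{r-1})$. Here $x$ and the $y^m$ are strings of $L$ ports, and $\xi$ ranges over a product of finite sets. At *level* $(m,\ell)$, where $m\in[r-1]$ and $\ell\in[L]$, the word has *input* $x_{L-\ell+1}$ and *output* $y^m_\ell$. Its *state* at this level consists of

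$$x_1,\dots,x_{L-\ell},\qquad y^m_1,\dots,y^m_{\ell-1},$$

and some coordinates of $\xi$, specified for the level. The set $Z$ of states must have the same size at all levels.

**Definition 2.** A *scheme* selects some levels, called *used*. At each used level it gives every class $a$ a family of subsets of $Z$, called *blocks*, such that:

- the blocks of class $a$ are disjoint, have size $b_a$, and cover a $1-o(1)$ fraction of $Z$;
- two blocks of different classes share at most two states.

Take a block $B$ of class $a$, with $e(a)=(i,o)$ and $j(a)=j$, a tag $s$, and a prefix $\tau^*\in\mathbb Z_R^{j-1}$. They define a *cell*: the set of words which, at this level, have their state in $B$, input $(i,s)$, and output $(o,s')$ with $s'-s$ beginning with $\tau^*$. The *size* of the scheme is

$$N=(\ln2)\,|Z|\,q^2T/b .$$

Cells of the same level and class are disjoint. A word whose input and output have equal indices lies in no cell of that level.

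**Definition 3.** A scheme is *realizable* in $\mathbb R^d$ if there are vectors $v(\omega)\in\mathbb R^d$ for the words and affine functions $f_c$ for the cells such that:

- $f_c(v(\omega))<0$ if and only if $\omega\in c$;
- all the $f_c$ are strictly increasing along a common direction.

Scale each $f_c$ to have derivative 1 in that direction. The affine functions with this derivative form a $d$-dimensional affine space, in which $\{f:f(v(\omega))<0\}$ is an open half-space. Thus *cells become points and words become half-spaces*, and incidences are preserved.

## 3 The proof

Recall that we have to show

$$(r-1-o(1))\,n\log_2n\le h(\mathrm{MIN}(d,n))\le h(\mathrm{MINMAX}(d,n))\le(r-1+o(1))\,n\log_2n .$$

We begin with the upper bound, which holds for all $d\ge4$. Suppose that $\mathrm{MINMAX}(d,n)$ shatters $m\ge n$ points. All separations can be made strict, so we may assume general position. Call a subset cut off by a half-space a *trace*. Every subset or its complement is a union of at most $n$ traces, so there are at least $2^{m-1}$ such unions.

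There are at most $2m^d$ traces. Hence at most $2^m/8$ subsets contain a trace with more than $\kappa=\lceil d\log_2m\rceil+3$ points. By [6], the number of traces with at most $\kappa$ points is $O(m^r\kappa^{\lceil d/2\rceil})$. Therefore

$$2^{m-2}\le\big(O(m^r\kappa^d/n)\big)^n .$$

This gives first $m=O(n\log n)$, and then $m\le(r-1)n\log_2n+O(n\log\log n)$.

The lower bound splits into a combinatorial and a geometric statement.

**Theorem 2.** *Consider a scheme with $L\le\Lambda$, $n/2\le N\le n$ and $E\geq1$ used levels. It has a set $\mathcal P$ of $(1+o(1))ENk/\ln2$ cells with the following property. For every $\mathcal S\subseteq\mathcal P$ there are at most $(1+3\varepsilon)N$ words such that the cells of $\mathcal P$ containing at least one of them are exactly those of $\mathcal S$.*

**Theorem 3.** *Let $d=5$, or let $d\ge6$ be even. There is a scheme realizable in $\mathbb R^d$ with $L\le\Lambda$, $(1-o(1))n\le N\le n/(1+3\varepsilon)$ and $E=(r-1+o(1))(\ln n)/k$.*

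Together they give $(r-1+o(1))n\log_2n$ points, every subset of which is cut out by a union of $n$ open half-spaces. Such a union is the negative class of a member of $\mathrm{MIN}(d,n)$. For odd $d\ge7$ we use a subspace of dimension $d-1$. So Theorem 1 follows.

*Proof of Theorem 2.* We will cover $\mathcal S$ by random words in $T$ rounds. Each cell is processed in $R$ phases, and is still waiting to be hit at the start of phase $t$ with probability $\alpha_t$. Put $R_0=R-4k^3$ and $\Delta=(\ln2)/R_0$, and define

$$\alpha_t=2^{1-t/R_0}-1\quad(0\le t<R_0),\qquad \alpha_{t+1}=\alpha_te^{-k^3\Delta}\quad(R_0-1\le t<R).$$

For $0\le t<R$ define $\lambda_t$ by $\alpha_{t+1}=\alpha_te^{-\lambda_t\Delta}$, and put $\rho_t=\alpha_t(\lambda_t\ln\lambda_t-\lambda_t+1)$. Let $\bar\rho$ be the average of the $\rho_t$.

**Lemma 1.** *We have $\alpha_R\le\Lambda^{-4}$, $1\le\lambda_t=O(R)$, $\alpha_t\lambda_t=O(1)$, $0\le\rho_t=O(\log k)$ and $\bar\rho\le1+1/k$.*

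*Proof.* Let $t\le R_0-2$ and $x=(R_0-t-1)\Delta$. Then $\alpha_{t+1}=e^x-1$ and $\alpha_t=e^{x+\Delta}-1$. Hence $1\le\lambda_t\le e^x/(e^x-1)$ and $\alpha_t/\alpha_{t+1}\le1+4\Delta/x$. It follows that $\rho_t\le(1+4\Delta/x)\rho(x)$, where

$$\rho(x)=e^x\ln\frac{e^x}{e^x-1}-1=\sum_{i\ge1}\frac{e^{-ix}}{i+1}.$$

This function is decreasing, is $O(\log k)$ for $x\ge\Delta$, and has integral $\ln2$ over $[0,\ln2]$. So these $\rho_t$ sum to at most $R_0+O(\log^2k)$.

For the remaining $t$ we have $\alpha_t\le1/R_0$ and $\lambda_t=k^3$, so $\rho_t\le1$. Finally, $\alpha_R\le2^{-4k^2}\le\Lambda^{-4}$. □

At first we study a single state in an idealized setting. Fix $\tau\in\mathbb Z_R^J$. For a class $a$ of group $j$, write $\alpha(a)=\alpha_{\tau_j}$ and $\lambda(a)=\lambda_{\tau_j}$. Suppose that every class carries one of the following *marks*:

- $\varnothing$ (absent);
- $\mathsf F$ (forbidden);
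- $\mathsf D$ (dead);
- $\mathsf A_w$ (alive, with *price* $w\in\{0,\delta,2\delta,\dots,1\}$).

Let $\Gamma$ be the set of marks. Let $w_a$ be the price of class $a$, or 0 if it is not alive. A permutation of $[q]$, regarded as a set of $q$ layers, is *safe* if none of its layers has a forbidden class. The identity is always safe.

Let $n_{e,j}$ be the number of dead or alive classes in layer $e$ and group $j$, truncated at $2J$. Define

$$X_{e,j}=\sum_{j'>j}n_{e,j'}(\rho_{\tau_{j'}}-\bar\rho).$$

Put $I_a=1$ if $X_{e(a),j(a)}\le\varepsilon k$, and $I_a=0$ otherwise. Finally, define a function of the marks by

$$\Psi=\max_{\pi\text{ safe}}\ q\sum_{a:\,e(a)\in\pi}w_a\;-\;\sum_aw_a\lambda(a)(I_a-\varepsilon).$$

We have $|\Psi|\le M:=K(q+\max_t\lambda_t)=\Lambda^{o(1)}$.

A *model* for class $a$ is one of the following distributions on $\Gamma$:

- *void*: always $\varnothing$;
- *negative*: $\mathsf F$ with probability $p$, otherwise $\varnothing$;
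- *positive with price $w$*: $\mathsf A_w$ with probability $p\alpha(a)$, $\mathsf D$ with probability $p(1-\alpha(a))$, otherwise $\varnothing$.

**Lemma 2.** *If the marks are independent and each follows a model, then $\mathbb E\Psi\ge0$.*

*Proof.* Fix a layer $e$. Let $\mu_j\le J$ be $p$ times the number of its positive classes in group $j$, and put $\bar X_j=\sum_{j'>j}\mu_{j'}(\rho_{\tau_{j'}}-\bar\rho)$. Call group $j$, and its positive classes, *favored* if $\bar X_j\le2\varepsilon k$.

Since $\mathbb E|n_{e,j}-\mu_j|\le\sqrt J$, we have $\mathbb E|X_{e,j}-\bar X_j|=O(J^{3/2}\log k)$. By Markov's inequality, $\Pr(I_a=1)\le\varepsilon$ for every class in an unfavored group. Also, $I_a$ is independent of the mark of $a$. Writing $w(a)$ for the price in the model, the sum subtracted in $\Psi$ therefore has expectation at most

$$(1-\varepsilon)\sum_{a\text{ favored}}w(a)\,p\,\alpha(a)\lambda(a).\tag{1}$$

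Define a product law $Q_e$ on the marks of layer $e$. Negative classes are made absent. A favored class is made alive with probability $p\alpha(a)\lambda(a)$, and its other two probabilities are scaled proportionally. The remaining classes are unchanged. Let $g$ be the density of $Q_e$ with respect to the original law.

A negative class contributes $p+O(p^2)$ to the $Q_e$-expectation of $\ln g$. A favored class of group $j$ contributes at most $p\rho_{\tau_j}+O(p^2)$. Let $j_0$ be the first favored group; it exists because $\bar X_J=0$. As all $\rho_t\ge0$,

$$\mathbb E_{Q_e}\ln g\le\sum_j(J-\mu_j)+\mu_{j_0}\rho_{\tau_{j_0}}+\bar X_{j_0}+\bar\rho\sum_j\mu_j+O(1)\le(1+3\varepsilon)k .$$

The variance of $\ln g$ is $O(k\log^2k)$, and one mark changes $\ln g$ by $O(\log k)$. Put $G=e^{(1+4\varepsilon)k}$. Chebyshev's inequality gives $Q_e(g>G)\le\varepsilon/2$, also when conditioned on a given favored class being alive.

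Let $Q'_e$ be $Q_e$ conditioned on $g\le G$. Its density $g'$ is at most $2G$. Under $Q'_e$, a favored class is alive with probability at least $(1-\varepsilon/2)p\alpha(a)\lambda(a)$.

Now draw all marks from the original law, and *accept* each layer independently with probability $g'/(2G)$. For diagonal layers, which have no classes, take $g'=1$. The accepted layers form a random bipartite graph on $[q]\times[q]$ with independent edges of probability $1/(2G)$. Given this graph, the marks of an accepted layer have law $Q'_e$.

Since $q/(2G)\ge(\ln q)^2$, a union bound over violations of Hall's condition gives a perfect matching with probability at least $1-\varepsilon/2$. Choose one uniformly, or take the identity if there is none. The result is safe. By symmetry, each layer is used in the chosen matching with probability at least $(1-\varepsilon/2)/q$. So the maximum in $\Psi$ has expectation at least (1). □

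Next we prepare to transfer Lemma 2 to actual cells. Fix a used level and $\tau$. A *marking* assigns a mark or a model to each block. At a state $z$, each class takes the mark of its block through $z$. Models are sampled independently, and a class with no block through $z$ is absent.

For a block $B$ of class $a$ and $\gamma\in\Gamma$, let $\varphi(B,\gamma)$ be the average over $z\in B$ of $\mathbb E\Psi$, with the mark of class $a$ replaced by $\gamma$.

**Lemma 3.** *For each class $a$ there is a family $\mathcal T$ of functions with values in $[-M,M]$, with $\ln|\mathcal T|\le\delta^2|Z|/(4bT)$, such that for every marking some $\psi\in\mathcal T$ satisfies*

$$\frac{b_a}{|Z|}\sum_B\max_\gamma|\varphi(B,\gamma)-\psi(B,\gamma)|\le\delta M .$$

*Proof.* Sample each block of the other classes independently with probability $\sigma$. Estimate $\varphi(B,\gamma)$ from those $z\in B$ whose other blocks were all sampled, weighting each by the reciprocal of the probability of this event. The estimate is unbiased.

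A state of $B$ shares another block with at most $K-1$ other states of $B$. So the variance is at most $K\sigma^{-K}M^2/b\le K\sigma^KM^2$. Clip the estimate to $[-M,M]$. As $|\Gamma|=O(\Lambda^4)$, the expectation of the displayed error is at most $\delta M/3$.

By Markov's inequality, some sample has error at most $\delta M$ and contains at most $3\sigma K|Z|/b$ blocks. The estimate is determined by the sample and by the marks or models on it, with at most $2|\Gamma|$ possibilities per block. The logarithm of the number of such estimates is $O(\sigma\log\Lambda)K|Z|/b$, which is within the required bound. □

*Choosing $\mathcal P$.* Choose every block independently with probability $p$, and let $\mathcal P$ consist of all cells of the chosen blocks. With probability $1-o(1)$, the following three properties hold.

(a) Each class has $(1+o(1))p|Z|T/b$ cells in $\mathcal P$ at each used level. Thus $|\mathcal P|=(1+o(1))ENk/\ln2$.

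(b) Every cell of $\mathcal P$ contains a word lying in no other cell of $\mathcal P$.

Indeed, a block contains $b/K$ states no two of which share another block. Independently, each of them avoids all other chosen blocks of the same layer with probability at least $(1-p)^{k^2}\ge4^{-k}$. All of them fail with probability at most $e^{-\Lambda^2}$, and there are at most $n^{1+o(1)}$ blocks. Take a successful state, with an input and output belonging to the cell. Complete it to a word with equal input and output indices at all other levels. This is possible because at each of them the input or the output is still free.

(c) For every used level, every $\tau$, every class $a$ and every $\psi\in\mathcal T$, define

$$\psi^{A}(B)=\min_w\psi(B,\mathsf A_w),\qquad \psi^{+}=\alpha(a)\psi^{A}+(1-\alpha(a))\psi(\cdot,\mathsf D),\qquad \psi^*=\min\{\psi^+,\psi(\cdot,\mathsf F)\}.$$

Then

$$\sum_{B\text{ chosen}}\psi^*(B)+\sum_{B\text{ not chosen}}\psi(B,\varnothing)\ge\sum_B\big(p\psi^*(B)+(1-p)\psi(B,\varnothing)\big)-\delta M|Z|/b_a .\tag{2}$$

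By Hoeffding's inequality, each instance of (2) fails with probability at most $\exp(-\delta^2|Z|/(2bT))$. As $|Z|/(bT)=n^{1-o(1)}$, Lemma 3 permits a union bound.

Fix $\mathcal P$ with these properties, and fix any $\mathcal S\subseteq\mathcal P$.

*The rounds.* There is one round for each $\tau\in\mathbb Z_R^J$, in lexicographic order. A cell of group $j$ is *current* in the rounds whose first $j-1$ digits equal its prefix. Among these, the $R^{J-j}$ rounds with $\tau_j=t$ form its *phase* $t$. Cells of $\mathcal S$ will receive random *strikes*. Such a cell is *alive* if it was not struck in an earlier phase, and *dead* otherwise.

Fix a round, a used level and a tag $s$. Mark unchosen blocks $\varnothing$. Mark a chosen block according to its current cell with tag $s$: forbidden if the cell is outside $\mathcal S$, and otherwise dead or alive. Safety and the indicators $I_a(z)$ depend on $\mathcal S$ but not on strikes or prices.

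A *strategy* gives each state $z$ a random safe permutation $\pi_z$. For a current cell $c\in\mathcal S$ with block $B$ and class $a$, define its *usage* and *demand* by

$$U_c=\frac q{|B|}\sum_{z\in B}\Pr(e(a)\in\pi_z),\qquad D_c=\frac{\lambda(a)}{|B|}\sum_{z\in B}(I_a(z)-\varepsilon).$$

For each level and tag we use a strategy minimizing the *deficit*

$$\sum_{c\text{ alive}}\frac{|B|}{|Z|}\,(D_c-U_c)^+ .$$

Each round draws a Poisson number of independent words, with mean

$$\nu=\frac{\Delta|Z|Rq^2}{b(1-2\varepsilon)} .$$

To draw a word, choose $\xi$ and $x$ uniformly and generate each $y^m$ from left to right. If the state is $z$ and the input is $(i,s)$, the output is $(\pi_z(i),s+\tau)$. Here $\pi_z$ is drawn from the strategy for this level and tag. At unused levels it is the identity.

Conditional on $\xi$ and the permutations, each step replaces an input by an output bijectively. Hence the state and the input are uniform at every level. By safety, no word lies in a cell of $\mathcal P\setminus\mathcal S$. A current cell $c\in\mathcal S$ receives a Poisson number of words with mean $\nu_cU_c$, where

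$$\nu_c=\frac{\nu|B|}{|Z|Tq^2}.$$

These numbers are independent within a level and class, since the cells there are disjoint. Note that $R^{J-j}\nu_c=\Delta/(1-2\varepsilon)$.

*The strikes.* Fix $z,s,e$ and $\tau_1,\dots,\tau_j$, and let the remaining digits of $\tau$ be uniform. The number $n_{e,j'}$ depends only on the digits before $\tau_{j'}$. So the summands of $X_{e,j}$ are orthogonal, and $\mathbb EX_{e,j}^2=O(J^3\log^2k)$. Consequently $X_{e,j}>\varepsilon k$ with probability at most $\varepsilon$.

Thus the average of $D_c$ over phase $t$ is at least $(1-2\varepsilon)\lambda_t$. Choose deterministic numbers $0\le D'_c\le D_c^+$, one per round, whose average over this phase is exactly $(1-2\varepsilon)\lambda_t$.

In each round, give each current alive cell a Poisson number of strikes with mean $\nu_cD'_c$. If $U_c\ge D'_c$, obtain them by thinning the words that hit it. Otherwise use all these words, and add independent *false* strikes with mean $\nu_c(D'_c-U_c)$. Current dead cells receive independent dummy strikes with mean $\nu_cD'_c$.

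Given the past, the strikes within a level and class are independent and have deterministic means. They are therefore independent across rounds as well. The total mean in phase $t$ is $\lambda_t\Delta$. Hence, in each round, the current cells of $\mathcal S$ in class $a$ are alive independently with probability $\alpha(a)$.

Apply Hoeffding's inequality and Lemma 3 once more. With probability $1-\exp(-n^{1-o(1)})$, for all rounds, used levels, tags, classes and $\psi\in\mathcal T$,

$$\sum_{B\text{ alive}}\psi^A(B)+\sum_{B\text{ dead}}\psi(B,\mathsf D)\ge\sum_{B\text{ alive or dead}}\psi^+(B)-\delta M|Z|/b_a .\tag{3}$$

*Bounding the deficit.* Assume (3). By the minimax theorem, the least deficit is the maximum, over prices $w_c\in[0,1]$ on the alive cells, of minus the average of $\Psi$ over $Z$. Rounding prices to multiples of $\delta$ changes $\Psi$ by at most $\delta M$.

Fix rounded prices, and replace marks by models one class at a time. For class $a$, take the approximation $\psi$ given by Lemma 3 for the present marking. Give each block a model attaining $\psi^*(B)$. By (2) and (3), the sum of $\psi$ over the old marks is at least its expected sum over the new models, minus $2\delta M|Z|/b_a$. Including the two approximation errors, the replacement increases the average of $\mathbb E\Psi$ by at most $4\delta M$.

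After $K$ replacements this average is nonnegative by Lemma 2. So the deficit is at most $5K\delta M\le\Lambda^{-3}$.

*Finishing.* Sum over rounds, levels and tags. The expected number of false strikes is $O(\nu T\Lambda^{-2})$, including the negligible contribution from failures of (3). The expected number of cells of $\mathcal S$ never struck is at most $\alpha_R|\mathcal P|=O(N\Lambda^{-2})$.

Every uncovered cell of $\mathcal S$ either received a false strike or was never struck. Cover each with its own word from (b). The expected total number of words is

$$\frac{R}{R_0(1-2\varepsilon)}N+O(N\Lambda^{-2})\le(1+3\varepsilon)N ,$$

so some outcome has the required properties. □

*Proof of Theorem 3.* In both constructions, $\xi$ has a first coordinate in $[C]$ that belongs to every state. Thus $N=CN_0$, where $N_0$ does not depend on $C$. We will have $\ln N_0=(1+o(1))kL\pm\Lambda^{o(1)}$.

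Take $L$ maximal with $N_0\le n/\Lambda$, and put $C=\lfloor n/((1+3\varepsilon)N_0)\rfloor$. Then $L=(1+o(1))(\ln n)/k$, and $N$ is as required. It remains to construct realizable schemes using almost all levels.

At first consider the case $d=5$. There is a single output string $y$. Besides its first coordinate $\xi_0$, let $\xi$ consist of bits $\beta_1,\dots,\beta_L$ and $\gamma_1,\dots,\gamma_L$. At level $\ell$, put $t_0=L-\ell+1$. The state includes $\beta_1,\dots,\beta_{t_0}$ and $\gamma_1,\dots,\gamma_\ell$. We use the levels with $\sqrt\Lambda\le\ell\le L-\sqrt\Lambda$.

Call $t$ *special* if $K+1$ divides it. Put $\chi_t=0$ for special $t$, and $\chi_t=1$ otherwise. Number the ports lexicographically from 0, with the index first. With $Q=10(C+qT)$, define

$$X=\xi_0Q^{-2}+\sum_t\big(\beta_tQ^{-5t-\chi_t}+x_tQ^{-5t-2}\big),\qquad Y=\sum_t\big(\gamma_tQ^{-5t}+y_tQ^{-5t-3}\big).$$

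For level $\ell$ and class $a$, consider

$$F=Y+Q^{5(t_0-\ell)}(1+Q^{-5a})X .$$

No carries occur in base $Q$. Call the coefficient of $Q^{-i}$ the digit at position $i$. The digits of $F$ up to position $5\ell+2$ depend only on the state and the input. The next digit is $y_\ell$, and the one after it is zero.

Conversely, the digits up to position $5\ell+2$ determine the input and all the state, apart from certain bits. Positions congruent to 1 or 2 modulo 5 give $\xi_0$, the ports $x_t$ and the nonspecial $\beta_t$ by a triangular recursion. Positions congruent to 3 give the earlier outputs.

A special bit $\beta_t$ is added at positions $5t'$ and $5(t'+a)$, where $t'=t-t_0+\ell$. Distinct special bits use distinct positions. For special $t\le t_0$, call $\beta_t$ *free* if $t'\ge1$ and each of these two positions that is at most $5\ell$ carries the digit 1. A free bit can be *flipped*, together with the $\gamma$-bits at those positions, without changing the digits up to position $5\ell+2$. A special bit that is not free is determined by these digits. So the state is determined exactly up to flips of free bits.

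If a state has at least $\log_2b_a$ free bits, let its block consist of the states obtained by flipping any subset of the last $\log_2b_a$ of them. These blocks are disjoint and have size $b_a$. There are at least $\sqrt\Lambda/(K+1)-1$ candidate bits, and each is free independently with probability at least $1/4$. Since $\log_2b_a=\Lambda^{o(1)}$, the blocks cover almost all states.

Flipping $\beta_t$ with $t\le t_0-K$ in class $a$ changes $\gamma_{t'+a}$, which no flip in another class changes. At most one special $t$ lies in $(t_0-K,t_0]$. Hence blocks of different classes share at most two states.

Now fix a cell, and let $\beta_{t^*}$ be the first bit that varies in its block. The cell is described by two conditions:

- The integer part of $F'=Q^{5\ell+3}F$ lies in an interval $[i_1,i_2]$ containing at most $qT$ integers.
- The digits of $X$ before position $5t^*$ are prescribed. Let $X_0$ be the number they form.

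The fractional part of $F'$ is at most $1/4$. So $(F'-i_1+\frac12)(F'-i_2-\frac34)$ is at most $-1/4$ when the first condition holds, and positive otherwise. It is always at least $-Q^2$.

Put $\theta=Q^{1-5t^*}$. We have $|X-X_0|\le\theta$ when the second condition holds, and $|X-X_0|\ge\theta Q^2/2$ otherwise. Therefore

$$\Big(F'-i_1+\tfrac12\Big)\Big(F'-i_2-\tfrac34\Big)+\frac{(X-X_0)^2}{8\theta^2}$$

is negative exactly on the cell. It is affine in $(X,Y,X^2,XY,Y^2)$ and has a positive coefficient of $Y^2$. This completes the case $d=5$.

At second, consider the case $d=2r\ge6$. Let $H=\prod_{a=1}^K[b_a]$ and $\xi=(\xi_0,\eta,\eta')\in[C]\times H\times H$. Every state includes all of $\xi$, and every level is used. A block of class $a$ is obtained by varying only $\eta_a$ when $m=1$, and only $\eta'_a$ when $m\ge2$. These blocks satisfy Definition 2, and $\ln|H|=\Lambda^{o(1)}$.

The following lemma accommodates the grid $H$ by reusing two coordinates that also serve other cells. We write $f(\omega)$ for the value of an affine function at the vector assigned to $\omega$.

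**Lemma 4.** *Let $\Omega$ be finite, with vectors $(v(\omega),u(\omega))\in\mathbb R^g\times\mathbb R^2$, where $g\ge2$. Let $\mathcal B$ be a finite set of affine functions of $v$, increasing along a common direction. Let $\mathcal A$ be a finite set of affine functions of $(v,u)$, increasing along a common direction in $\{0\}\times\mathbb R^2$.*

*For every $0<\vartheta\le1$, one can assign vectors in $\mathbb R^{g+2}$ to $\Omega\times H$ and find affine functions $f^W$ increasing along a common direction, as follows. There is one for every $f\in\mathcal A$ and point $W$ of $H$, and one for every $f\in\mathcal B$ and axis-parallel line $W$ of $H$. They satisfy*

$$|f^W(\omega,\eta)-f(\omega)|<\vartheta\quad(\eta\in W),\qquad f^W(\omega,\eta)>1/\vartheta\quad(\eta\notin W).$$

*Proof.* We add one factor $[b_a]$ at a time, and denote its coordinate by $s$. Write $v=(v_1,v_2,v'')$, and let $f_1,f_2,f_3,f_4$ be the coefficients of $v_1,v_2,u_1,u_2$ in $f$. After linear changes of coordinates we may assume that $|v_1|\le1/8$ on $\Omega$, that $f_2>0$ on $\mathcal B$, and that $f_3,f_4>0$ on $\mathcal A$.

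Choose constants in the following order. Take $A$ with $Af_4>2f_3$ on $\mathcal A$, and $A'$ with $A'f_3>Af_4$ on $\mathcal A$. Then take $A''$ large and $\kappa>0$ small. Assign to $(\omega,s)$ the vector $(v',u')$, where

$$u'_1=s+\kappa u_1,\qquad u'_2=2s(v_1+\kappa u_1)+s^2+\kappa u_2/A,\qquad v'=(v_1+u'_1,\ v_2+A''u'_2,\ v'').$$

For $t\in[b_a]$, put $P_t=2(s-t)(v_1+\kappa u_1)+(s-t)^2$. Then $P_t=0$ for $s=t$, and $P_t\ge|s-t|/2$ always. Moreover,

$$u'_2-2tv'_1+t^2=P_t+\kappa u_2/A .$$

Consider three families of affine functions of $(v',u')$.

(i) For $f\in\mathcal B$ and $t\in[b_a]$, take

$$f\big(v'_1-t,\ v'_2-A''(2tv'_1-t^2),\ v''\big)=f(\omega)+f_1(s-t+\kappa u_1)+A''f_2(P_t+\kappa u_2/A).$$

(ii) For $f\in\mathcal B$, take $f(v)$ itself, which does not depend on $s$.

(iii) For $f\in\mathcal A$ and $t\in[b_a]$, take

$$f\Big(v,\ \frac{u'_1-t}{\kappa},\ \frac{A(u'_2-2tv'_1+t^2)}{\kappa}\Big)=f(\omega)+\frac{f_3(s-t)+Af_4P_t}{\kappa}.$$

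In (i) and (iii) the value is arbitrarily close to $f(\omega)$ for $s=t$, and arbitrarily large for $s\ne t$.

Family (i) depends only on $v'$ and increases with $v'_2$. It is the new $\mathcal B$. Now keep $v'$ fixed and move $u'$ in the direction $(A',-1)$. The derivatives in (ii) and (iii) are, respectively,

$$A''f_2-A'f_1\qquad\text{and}\qquad A''f_2-A'f_1+(A'f_3-Af_4)/\kappa .$$

Both are positive. So (ii) and (iii) together can serve as the new $\mathcal A$.

Perform this step for all $K$ factors, each time with errors below $\vartheta/K$ and large values above $2/\vartheta$. A function originating in $\mathcal A$ selects one value of every coordinate. A function passing from $\mathcal B$ to $\mathcal A$ through (ii) leaves exactly that coordinate free. The final $\mathcal A$ is the required family. □

Encode $(\xi_0,x)$ as a number $X\in[0,1]$ in a very large base, using a separate digit for each index and each tag digit. Encode $y^m$ as $Y_m$ in the same way. For each prefix there are $X_0$ and $\theta>0$ such that $|X-X_0|\le\theta$ on strings with that prefix, and $|X-X_0|\ge10\theta$ on all others. The same holds for the $Y_m$.

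Apart from its condition on $(\eta,\eta')$, a cell of level $(m,\ell)$ prescribes a prefix of $X$ and a prefix of $Y_m$. Put

$$f^x=(X-X_0)^2/\theta^2-3,\qquad f^y=(Y_m-Y_0)^2/\theta'^2 ,$$

with the centers and scales of these prefixes. Then $f^x+f^y\le-1$ when both prefixes are correct, and $f^x+f^y\ge97$ otherwise. We apply Lemma 4 twice, with $\vartheta=1/10$.

In the first application, take $v=(X,X^2)$ and $u=(Y_2,Y_2^2)$. Let $\mathcal B$ contain the functions $f^x$ for $m=1$. Let $\mathcal A$ contain $f^x+f^y$ for $m=2$, and $f^x+\vartheta Y_2^2$ for $m\ge3$. This incorporates $\eta$ into a vector $V\in\mathbb R^4$. Add the omitted nonnegative terms $f^y$ to the resulting functions for $m\ne2$. All conditions except those on $\eta'$ are now expressed by signs.

In the second application, take

$$v=(V,Y_3,Y_3^2,\dots,Y_{r-1},Y_{r-1}^2)\in\mathbb R^{2r-2},\qquad u=(Y_1,Y_1^2).$$

The functions for $m\ge2$ increase along the direction supplied by the first application, and they form $\mathcal B$. Those for $m=1$ increase with $Y_1^2$, and they form $\mathcal A$. This incorporates $\eta'$, with a line of $H$ for $m\ge2$ and a point of $H$ for $m=1$. The total error is at most $3\vartheta<1$, so the signs are correct. The scheme is realizable in $\mathbb R^{2r}$. □

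*Remark.* Neither realization works in $\mathbb R^4$. There the proof gives only $h(\mathrm{MINMAX}(4,n))\le n\log_2n+O(n\log\log n)$, and we do not determine the leading constant.
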